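# An Uncomputable Relation between Generalized Entropy and the Bayes Error of List Decisions from Quantum Observations

Claude

*Autonomous unpublished manuscript*

## Summary

We study the exact bounds between a generalized entropy (f-entropy) and the posterior Bayes error when the observation is a quantum system of finite but unrestricted dimension. Each decision is correct for a prescribed list of classes. Conditional f-entropies are defined by the construction of Hirche and Tomamichel, under which Shannon's entropy becomes the conditional von Neumann entropy.

For classical observations the exact lower bound is a polygon, and Horáček proposed a smooth curve to approximate it. We construct one finite decision problem, with lists of at most two classes, in which the exact quantum bound touches this curve for the last time at an uncomputable value of the error. The value is the same for all f-entropies.

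Consequently, for every computable f-entropy, including the quadratic and the von Neumann entropy, no algorithm evaluates the exact lower bound in this problem. The average inaccuracy of Morales and Vajda is there a real number Turing equivalent to the halting problem. If the decision problem is part of the input and the lists are arbitrary, the bound for the von Neumann entropy cannot be approximated within any additive constant.

**Keywords:** generalized entropy, f-entropy, Bayes error, average inaccuracy, quadratic entropy, von Neumann entropy, quantum side information, uncomputability

## 1. Introduction

Let $X$ be a random variable with values in a set $\mathcal X$ of $r$ classes. A *decision problem* is a finite family $\mathcal L$ of subsets of $\mathcal X$, called lists, that covers $\mathcal X$. The decision $L$ is correct when $X\in L$. Lists of one class give the usual estimation of $X$. A list of two classes describes, for example, a treatment that suits two diagnoses.

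A quantum observation $Z$ is given by positive semidefinite matrices $\rho_x$ of a common finite size with $\operatorname{tr}\rho_x=P(X=x)$. We put $\rho=\sum_x\rho_x$ and restrict to its support, so that $\rho$ is invertible. Diagonal matrices describe classical observations. The posterior Bayes error is

$$e_B(X|Z)=1-\max\Big\{\sum_{L\in\mathcal L}\sum_{x\in L}\operatorname{tr}M_L\rho_x:\ M_L\ge0,\ \sum_L M_L=1\Big\}.$$

What does a conditional entropy say about this error? For classical observations and one-element lists, Fano [1] and Kovalevsky [2] found the exact bounds for Shannon's entropy, and Vajda and Vašek [3] extended them to general entropies. Morales and Vajda [4] compared entropies by the normalized area between the two bounds, the average inaccuracy. Horáček [5] replaced the piecewise linear lower bound by a smooth curve and showed that the quadratic entropy is then the best of the f-entropies of Zvárová [6]. For quantum observations, the inequality $H(X|Z)\ge-\ln(1-e_B)$ is well known, see e.g. [7]. It is Horáček's curve for Shannon's entropy.

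Such comparisons presuppose that the exact bounds can be found. We show that for quantum observations this fails for every computable f-entropy, already in one fixed problem with lists of at most two classes.

The proof uses the theorem MIP\* = RE of Ji, Natarajan, Vidick, Wright and Yuen [8] and the Diophantine representation of enumerable sets [9]. The closest earlier work concerns nonlocal games. Mančinska, Roberson and Varvitsiotis [10] expressed perfect strategies by projections attached to a graph. Projections with a scalar sum [11] were used to feed a parameter into an experiment of fixed size in [12, 13]. Fu, Miller and Slofstra [14] proved that exact membership in the set of quantum correlations of a fixed size is undecidable, which by itself does not prevent computing the set to any precision. Our result concerns computation to a given precision. Its main steps are to show that contact with Horáček's curve forces exact operator relations, and to place infinitely many games inside one finite system of such relations.

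## 2. The conditional f-entropy

An f-entropy has the form $H_f(X)=\sum_x\varphi(p(x))$, where

$$\varphi(p)=p\,h(p),\qquad h(p)=p\,f(1/p)+f(0)(1-p).$$

The conditions on $f$ in [5, 6] make $\varphi$ concave and $h$ convex, with $h(1)=0$. We include in the definition that $\varphi$ is continuous on $[0,1]$, that $\varphi(0)=0$, and that $\varphi$ is not identically zero. Then $h$ is positive on $(0,1)$ and strictly decreasing. Shannon's entropy has $h(p)=-\ln p$ and the quadratic entropy has $h(p)=1-p$. We call the entropy *computable* if an algorithm produces uniform approximations of $\varphi$ of any given precision by rational piecewise linear functions.

For a Hermitian matrix $Y$, let $Y_\pm$ be its positive and negative parts and $\{Y>0\}$ the support projection of $Y_+$. Following Hirche and Tomamichel [15], consider

$$K(t)=\sum_x\operatorname{tr}(\rho_x-t\rho)_+,\qquad t\ge0.$$

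This function is convex, vanishes for $t\ge1$, and satisfies $K(0)=1$ and $K(t)\ge1-rt$. Hence $K(t)=\int(p-t)_+\,d\kappa(p)$ for a unique measure $\kappa$ on $(0,1]$. Its mass is at most $r$, and $\int p\,d\kappa=1$. We define

$$H_f(X|Z)=\int\varphi\,d\kappa .$$

For a classical observation, $\kappa$ is the sum of the distributions of the nonzero posterior probabilities, and this is the usual conditional f-entropy.

We use two published identities. Let $A\ge0$ and $\sigma>0$. If both have trace one, Frenkel's formula [16], in the form of [15, Lemma 2.5], expresses the quantum relative entropy as

$$D(A\|\sigma)=\int_0^\infty\big[\operatorname{tr}(A-t\sigma)_+-(1-t)_+\big]\frac{dt}t.$$

For Shannon's entropy it gives

$$H_f(X|Z)=\int_0^1\big[1-t-K(t)\big]\frac{dt}t=H(X)-\sum_xp(x)\,D\big(\rho_x/p(x)\,\big\|\,\rho\big),$$

which is the conditional von Neumann entropy. The second identity is [15, Eq. (1.7)], extended by scaling and continuity:

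$$2\int_0^\infty\operatorname{tr}(A-t\sigma)_+\,dt=\int_0^\infty\operatorname{tr}\big[A(\sigma+s)^{-1}A(\sigma+s)^{-1}\big]\,ds.\tag{1}$$

The matrix $A-t\sigma$ is singular for only finitely many $t$, so we may differentiate (1) with respect to $A$ in positive directions. This yields the layer cake formula of Cheng and Liu [17],

$$M_x:=\int_0^\infty(\rho+s)^{-1}\rho_x(\rho+s)^{-1}ds=\int_0^1\{\rho_x-t\rho>0\}\,dt.\tag{2}$$

The $M_x$ sum to the identity and form the measurement of Beigi and Tomamichel [18]. On the outcome $x$ we may choose a list containing $x$. Hence (1) gives

$$\bar p:=\int p^2d\kappa=2\int_0^1K(t)\,dt=\sum_x\operatorname{tr}M_x\rho_x\le1-e_B .$$

Jensen's inequality for the probability measure $p\,d\kappa(p)$ now shows that

$$H_f(X|Z)\ge h(\bar p)\ge h(1-e_B)=:\tilde H_f^-(e_B).\tag{3}$$

The right side is Horáček's smooth bound, which therefore remains valid.

## 3. The average inaccuracy

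Fix a decision problem. Let $\mathcal D_f$ be the closure of the set of pairs $(e_B(X|Z),H_f(X|Z))$ over all priors and all quantum observations. Both coordinates are affine under direct sums, so $\mathcal D_f$ is convex. The entropy ranges from $0$ to $a_{r,f}=h(1/r)$.

An observation cannot increase the error. The *attainable* errors therefore form the interval from $0$ to $\max_p(1-\max_Lp(L))$, whose endpoint is the value of a linear program. For attainable $e$, the exact lower bound is

$$H_f^-(e)=\min\{H:(e,H)\in\mathcal D_f\}.$$

Let $e^+_{B,f}(H)$ and $e^-_{B,f}(H)$ be the largest and the smallest error at entropy $H$. As in [4, 5], the average inaccuracy is

$$AI(e_B|H_f)=\frac1{a_{r,f}}\int_0^{a_{r,f}}\big[e^+_{B,f}(H)-e^-_{B,f}(H)\big]dH=\frac{\operatorname{area}\mathcal D_f}{a_{r,f}}.$$

For classical observations the corresponding region is the convex hull of the image of the probability simplex. For a computable entropy, that region and its area are computable in every decision problem. Its lower boundary is a polygon, because the entropy is concave and the error is linear on each of finitely many polytopes. The quantum region behaves differently.

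**Theorem 1** *Let $\omega\in(0,1)$ be the limit of a computable nondecreasing sequence of rational numbers. There are a decision problem with lists of at most two classes and an integer $c\ge2$ such that, for every f-entropy and every $\theta\in[0,1]$, the error $e(\theta)=1-1/(c+\theta)$ is attainable and*

$$H_f^-(e(\theta))=\tilde H_f^-(e(\theta))\quad\Longleftrightarrow\quad\theta\le\omega .$$

*Moreover, $H_f^-(e)>\tilde H_f^-(e)$ for every attainable $e>e(\omega)$.*

The proof occupies Sections 4 to 6. We first derive the consequence.

**Theorem 2** *There is one decision problem with lists of at most two classes in which the following holds for every computable f-entropy.*

*(a) No algorithm computes $H_f^-(e)$ within $\varepsilon$ from a rational attainable $e$ and a rational $\varepsilon>0$.*

*(b) There is no computable function $d(\varepsilon)$ such that observations of dimension at most $d(\varepsilon)$ approximate every point of $\mathcal D_f$ within $\varepsilon$.*

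*(c) The number $AI(e_B|H_f)$ is Turing equivalent to the halting problem.*

Proof. Apply Theorem 1 to $\omega=\sum4^{-j}$, where the sum is over those $j\ge1$ for which the $j$-th Turing machine halts. An enumeration of the rationals in $(\omega,1]$ would compute $\omega$ and so decide the halting problem. An algorithm as in (a) would give such an enumeration, by searching for a strict inequality between $H_f^-(e(\theta))$ and $\tilde H_f^-(e(\theta))$.

The error and the values $K(t)$ are computable and Lipschitz functions of the matrices $\rho_x$. For a piecewise linear $\varphi$ vanishing at zero, the entropy is a finite combination of values of $K$. A uniform change of $\varphi$ by $\eta$ changes the entropy by at most $r\eta$. Thus the pair $(e_B,H_f)$ is computable from the matrices, with a computable modulus of continuity.

Put $w_\theta=(e(\theta),\tilde H_f^-(e(\theta)))$. This point lies outside $\mathcal D_f$ exactly when $\theta>\omega$. A function as in (b) would make its distance from $\mathcal D_f$ computable, and would again give the enumeration.

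For (c), enumerate the observations with rational entries, and let $\mathcal D^{(n)}$ be the convex hull of the first $n$ resulting points. The areas of these polygons are uniformly computable and increase to the area of $\mathcal D_f$. So the halting problem computes $AI$.

Conversely, $\mathcal D_f$ has interior points, since it contains $(0,0)$, $(0,h(1/2))$ and a point with positive error. The second of these points comes from a two-element list, and the problem of Section 6 has such lists. Therefore $w_\theta\notin\mathcal D_f$ exactly when, for some $n$, the convex hull of $\mathcal D^{(n)}\cup\{w_\theta\}$ has larger area than $\mathcal D_f$. Given $AI$, we can thus enumerate the rationals in $(\omega,1]$. ∎

When the problem varies, even a rough approximation is impossible.

**Theorem 3** *For every rational $\delta\in(0,1)$ there is an algorithm that assigns to a Turing machine a decision problem and an integer $n\ge2$ such that the following holds for every f-entropy. If the machine halts, then $H_f^-(1-1/n)=h(1/n)$. If it does not halt, then either $1-1/n$ is not attainable or $H_f^-(1-1/n)\ge h(\delta/n)$.*

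Attainability is decidable. Hence no algorithm approximates the von Neumann bound within an additive constant in all problems. For the quadratic entropy, none approximates $1-H_f^-$ within a constant factor. Theorem 3 is proved in Section 7.

## 4. The contact with the smooth bound

We use standard facts about von Neumann algebras [19], and denote every normalized trace by $\tau$.

The hyperfinite II$_1$ factor $\mathbf R$ is generated by an increasing sequence of matrix algebras. It contains every matrix algebra unitally, and is isomorphic to its tensor product with itself or with a matrix algebra. Each of its projections can be halved, and projections of equal trace are equivalent.

A *matrix ultraproduct* consists of bounded sequences of matrices, modulo those whose normalized Hilbert–Schmidt norm tends to zero along a free ultrafilter. It is a von Neumann algebra with a faithful trace. Its nonzero corners are again matrix ultraproducts. A finite partition of its identity into projections lifts to such partitions in the matrix algebras.

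Call a family of projections $(E_x)_{x\in\mathcal X}$ a *packing* if $E_xE_y=0$ whenever $x\ne y$ lie in a common list.

**Lemma 1** *If $\mathbf R$ contains a packing whose sum is the scalar $\alpha>0$, then $(1-1/\alpha,\,h(1/\alpha))\in\mathcal D_f$.*

Proof. Let $A_x$ be the conditional expectation of $E_x$ onto a $d\times d$ matrix algebra of the generating sequence. Then $\sum_xA_x=\alpha$ and $\sum_{x\in L}A_x\le1$ for each list. Put $\rho_x=A_x/(\alpha d)$. We have $\rho=1/d$ and

$$\alpha^{-2}\sum_x\tau(A_x^2)=\bar p\le1-e_B\le\frac1\alpha,\qquad H_f(X|Z)=\sum_x\tau\big(\varphi(A_x/\alpha)\big).$$

Along the sequence, $A_x\to E_x$ in the 2-norm. So $1-e_B\to1/\alpha$ and $H_f(X|Z)\to\alpha\varphi(1/\alpha)=h(1/\alpha)$. ∎

In the other direction we need an operator inequality. An inequality between traces would not be enough.

**Lemma 2** *If $(1-1/\alpha,\,h(1/\alpha))\in\mathcal D_f$, then some matrix ultraproduct contains a packing with $\sum_xE_x\ge\alpha$.*

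Proof. Take a sequence of observations converging to this point. We write $\approx$ when a difference tends to zero in trace norm along the sequence. We repeatedly use the Cauchy–Schwarz bound

$$\|MY\|_1^2\le\operatorname{tr}Y\cdot\operatorname{tr}MY\qquad(Y\ge0,\ 0\le M\le1).\tag{4}$$

By the duality theorem for optimal measurements [20], there is a matrix $\sigma$ with

$$\operatorname{tr}\sigma=1-e_B,\qquad\sigma\ge\sum_{x\in L}\rho_x\quad(L\in\mathcal L).\tag{5}$$

In particular $\rho_x\le\sigma$ and $\rho\le r\sigma$. Since $h$ is strictly decreasing, (3) implies $\bar p\to1/\alpha$. Put

$$g_x(t)=\operatorname{tr}\big[(\sigma-\rho_x)\{\rho_x-t\rho>0\}\big]\ge0.$$

By (2),

$$\sum_x\int_0^1g_x(t)\,dt=\operatorname{tr}\sigma-\bar p\to0.\tag{6}$$

*The projections.* By (6) we can choose $t\to0$ with $g_x(t)\to0$. Let $E_x=\{\rho_x-t\rho>0\}$ and $S=\sum_xE_x$. Then $\operatorname{tr}E_x(\sigma-\rho_x)\to0$ and $\operatorname{tr}(1-E_x)\rho_x\le t\to0$. By (4),

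$$E_x\sigma\approx E_x\rho_x\approx\rho_x\approx\sigma E_x,\qquad S\sigma\approx\rho\approx\sigma S.\tag{7}$$

If $x\ne y$ share a list, then $\rho_y\le\sigma-\rho_x$. Hence $E_xE_y\sigma\approx E_x\rho_y\approx0$.

*Commutation with the sum.* Use (6) again to choose $t\in[1/(2r),1/r]$ with $g_x(t)\to0$. Put $Y=\rho_x-t\rho$ and $G=\{Y>0\}$. Then

$$G(1-E_x)\sigma\approx G(\sigma-\rho_x)\approx0.$$

By (7), $Y\approx\sigma(E_x-tS)$, so $GY\approx GE_xY$. This relation and its adjoint give

$$Y_+=GYG\approx GE_xYE_xG\approx GE_x(\sigma-t\rho)E_xG .$$

Since $\sigma-t\rho\ge0$, it follows that $\operatorname{tr}Y_+\le\operatorname{tr}E_xY+o(1)$. Equivalently,

$$\operatorname{tr}(1-E_x)Y_++\operatorname{tr}E_xY_-\to0 .$$

By (4), $E_xY\approx Y_+\approx YE_x$. As $t\ge1/(2r)$ and $E_x\rho_x\approx\rho_xE_x$, we obtain $E_x\rho\approx\rho E_x$. With (7) this gives $[E_x,S]\sigma\approx0$.

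*Passage to a trace.* We use the level sets of $\sigma$, as in Connes [21]. Let $\mathcal W$ consist of the commutators $[E_x,S]$ and of the products $E_xE_y$ for distinct classes in a common list. We have shown that $\operatorname{tr}\sigma w^*w\to0$ for $w\in\mathcal W$.

The Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ [22], applied to $\sigma$ and its conjugate by $2E_x-1$, gives $\|[E_x,\sigma^{1/2}]\|_2\to0$. Put $Q_u=\{\sigma-u>0\}$, so that $\int_0^\infty Q_u\,du=\sigma$. In an eigenbasis of $\sigma$ with eigenvalues $\lambda_i$, the Cauchy–Schwarz inequality gives

$$\int_0^\infty\|[E_x,Q_u]\|_2^2\,du=\sum_{i,j}|(E_x)_{ij}|^2|\lambda_i-\lambda_j|\le2\|[E_x,\sigma^{1/2}]\|_2\to0 .$$

Choose $u$ at random with density $\operatorname{tr}Q_u/\operatorname{tr}\sigma$. The mean of

$$\eta(u)=\frac1{\operatorname{tr}Q_u}\Big(\sum_x\|[E_x,Q_u]\|_2^2+\sum_{w\in\mathcal W}\|wQ_u\|_2^2\Big)$$

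tends to zero. The quantity $\operatorname{tr}SQ_u/\operatorname{tr}Q_u$ lies in $[0,r]$, and its mean tends to $\alpha$ by (7). We can therefore choose $u$ so that $\eta(u)\to0$ and this quantity is at least $\alpha-o(1)$.

The compressions $Q_uE_xQ_u$ now define a packing in a matrix ultraproduct. Its sum commutes with all its members and has trace at least $\alpha$. The spectral projection of the sum for $[\alpha,\infty)$ is thus nonzero. Restricting to that corner finishes the proof. ∎

## 5. The system of equations

The result of [8] is used in the following form. From a Turing machine one can compute a finite two-player game, with a rational distribution on question pairs $(u,v)$, such that:

- If the machine halts, there are projective measurements $(A^u_a)_a$ and $(B^v_b)_b$ on one finite-dimensional space such that, for each pair $(u,v)$ of positive probability, $A^u_a$ and $B^v_b$ commute, and their product is zero for losing answers $(a,b)$.
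- If it does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.

The measurements in the first case are those of the perfect projective, consistent and commuting strategy of [8], restricted to the support of the reduced state.

Write the first case, without the commutation, as linear equations between projections. Each measurement sums to $1$. For each losing tuple, $A^u_a+B^v_b+P=1$ with a new projection $P$. After repeating equations and adding unused unknowns, we have $N\ge2$ and a nonzero 0–1 matrix $\beta$ describing the system

$$\sum_{j=0}^{N-1}\beta_{ij}P_j=1\qquad(0\le i<N).\tag{8}$$

If the machine halts, (8) has a solution in matrix projections. Otherwise it has no solution in any matrix ultraproduct. Indeed, a solution would lift to measurements with $\tau(A^u_aB^v_b)\to0$ for all losing tuples. With maximally entangled states, these would win with probability tending to one.

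We encode $\beta$ by the rational number $\gamma=\sum_{i,j}\beta_{ij}2^{-(iN+j+1)}$. The next relations have a fixed size and two scalar parameters $s$ and $\gamma$. The unknowns are $V_1,V_2,C_1,C_2,J,B,P,D,Y$. We abbreviate

$$F_i=1-V_iV_i^*,\qquad\Lambda_i=1-V_i^*V_i,\qquad W=V_2+V_1J,$$

and require, for $i=1,2$,

$$V_iV_i^*V_i=V_i,\quad C_i=C_i^*,\quad C_iV_i=V_i(C_i+s),\quad C_iF_i=0,\quad(C_i+s-1)\Lambda_i=0,\tag{9}$$

$$J^*J=\Lambda_2,\quad JJ^*=F_2,\quad B=B^*B,\quad P=P^*P,\tag{10}$$

$$V_2,\,J,\,P\ \text{ commute with }V_1\text{ and }V_1^*,\qquad[B,C_1]=[B,C_2]=[P,C_2]=0,\tag{11}$$

$$2D-W^*DW=B,\qquad F_1F_2(D-\gamma)F_1F_2=0,\tag{12}$$

$$Y-V_2YV_2^*=BP,\qquad\Lambda_2Y\Lambda_2=\Lambda_2.\tag{13}$$

These relations build an $N\times N$ grid, write the digits of $\gamma$ into it, and test its rows.

**Lemma 3** *Let $s=1/N$ and let $\gamma$ encode $\beta$. If (9)–(13) have a solution in a von Neumann algebra, then (8) has a solution in that algebra. If (8) has a matrix solution, then (9)–(13) have a matrix solution consisting of contractions.*

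Proof. Consider (9) and omit the index. From $CV^k-V^kC=ksV^k$ and the boundedness of $C$, we see that $V$ is nilpotent. The positive operators $Q_k=V^kFV^{*k}$, $k\ge0$, therefore telescope to $1$. They satisfy $CQ_k=(k/N)Q_k$, so they are the spectral projections of $C$.

The last relation in (9) says that $\Lambda\le Q_{N-1}$. Hence, for $k\ne N-1$, the operator $V$ maps the range of $Q_k$ isometrically onto that of $Q_{k+1}$. Nilpotency then forces $Q_k=0$ for $k\ge N$. Thus $e_{kl}=V^kFV^{*l}$, $0\le k,l<N$, are matrix units with $\sum_ke_{kk}=1$, and $V=\sum_{k<N-1}e_{k+1,k}$.

The two sets of matrix units commute by (11). So the algebra is $M_N\otimes M_N\otimes\mathcal N$ for a unital subalgebra $\mathcal N$. By (10) and (11),

$$J=1\otimes e_{0,N-1}\otimes u,\qquad B=\sum_{i,j}e_{ii}\otimes e_{jj}\otimes B_{ij},\qquad P=\sum_j1\otimes e_{jj}\otimes P_j,$$

where $u$ is unitary and the $B_{ij}$ and $P_j$ are projections.

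The operator $W$ moves each cell $(i,j)$ to the next one in the order of $iN+j$, and annihilates the last cell. The first equation in (12) gives $D=\sum_k2^{-k-1}W^{*k}BW^k$. The second then reads

$$\sum_{i,j}2^{-(iN+j+1)}\,u^{-i}(B_{ij}-\beta_{ij})u^i=0 .$$

Each difference $B_{ij}-\beta_{ij}$ has norm $0$ or $1$. The first nonzero term of this finite sum would be larger in norm than all later terms together. Hence $B_{ij}=\beta_{ij}$ for all $i,j$. Finally, (13) gives $Y=\sum_kV_2^kBPV_2^{*k}$, and its second equation is exactly (8).

Conversely, given a solution of (8), the same formulas with $u=1$ and $C=\sum_k(k/N)e_{kk}$ solve (9)–(13). All the operators are contractions. For $Y$ this holds because its blocks are partial sums of the rows of (8). ∎

We now make one system contain infinitely many of these grids at once.

**Lemma 4** *For $\omega$ as in Theorem 1 there is a finite system $\mathcal S$ of \*-polynomial equations with integer coefficients, whose unknowns include projections $R_1,\dots,R_5$, with the following properties.*

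*(a) For each rational $\theta\in(0,\omega]$, the system has a solution in $\mathbf R$ that consists of contractions and satisfies $\sum_iR_i=2+\theta$.*

*(b) If a solution in a matrix ultraproduct satisfies $\sum_iR_i\ge2+\theta$ for a real number $\theta$, then $\theta\le\omega$.*

Proof. For a rational $q>0$, consider the machine that searches the sequence defining $\omega$ for a term above $q$. It halts exactly when $q<\omega$. Let $N(q)$ and $\gamma(q)$ describe its system (8). For positive integers $n_1,\dots,n_5$, the condition

$$n_3=N(q)\quad\text{and}\quad n_4/n_5=\gamma(q),\qquad\text{where }q=n_1/n_2,\tag{14}$$

is decidable. By the theorem of Davis, Putnam, Robinson and Matiyasevich [9], there is an integer polynomial $g$ such that (14) holds exactly when $g(n_1,\dots,n_k)=0$ for some positive integers $n_6,\dots,n_k$. Define the polynomials

$$\mu(y)=(y_1\cdots y_k)^{\deg g},\qquad\tilde g(y)=\mu(y)\,g(1/y_1,\dots,1/y_k).$$

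Let $\lambda$ be an integer with $\lambda\ge\tilde g^2+1$ on $[0,1]^k$.

*The system.* The unknowns are projections $R_1,\dots,R_5$ and $z$, self-adjoint elements $y_1,\dots,y_k$, elements $U$ and $G_{ij}$ ($1\le i\le k$, $1\le j\le4$), and the unknowns of (9)–(13). Each $y_i$ is required to commute with all unknowns except $G_{i1},\dots,G_{i4}$. We also require

$$y_iG_{ij}=G_{ij}\quad(j=1,2),\qquad y_iG_{ij}(1+y_i)=G_{ij}y_i\quad(j=3,4),$$

$$G_{i1}^*G_{i1}+G_{i2}^*G_{i2}=G_{i3}^*G_{i3}+G_{i4}^*G_{i4}=1,\tag{15}$$

and, with $T=\sum_iR_i-2$,

$$\tilde g(y)^2-\mu(y)^2(1-z)(y_1T-y_2)(1-z)=\lambda U^*U.\tag{16}$$

Finally, in (9)–(13) we replace $s$ by $y_3$ and $D-\gamma$ by $y_4D-y_5$. Each resulting equation $w=0$ is imposed in the form $zw=0$.

*Proof of (b).* Represent the algebra on a Hilbert space. By (15), one of $G_{i1},G_{i2}$ sends any given nonzero vector to a nonzero eigenvector of $y_i$ with eigenvalue $1$. One of $G_{i3},G_{i4}$ sends any given eigenvector with eigenvalue $1/n$ to a nonzero eigenvector with eigenvalue $1/(n+1)$. These operators preserve the eigenspaces of the other $y_l$. So for every tuple $\mathbf n$ of positive integers, the joint spectral projection $\pi_{\mathbf n}$ for $y_i=1/n_i$ is nonzero.

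Suppose $\theta>\omega$. Choose a rational $q\in(\omega,\theta)$ and a zero $\mathbf n$ of $g$ with $n_1/n_2=q$. In the corner of $\pi_{\mathbf n}$, equation (16) gives $(1-z)(T-q)(1-z)\le0$. Since $T-q\ge\theta-q>0$, we have $z=1$ there. Thus (9)–(13) hold in this corner with parameters $1/N(q)$ and $\gamma(q)$. By Lemma 3, the system (8) for $q$ has a solution in a matrix ultraproduct. Its machine therefore halts, contrary to $q>\omega$.

*Proof of (a).* Take orthogonal projections $p_n\in\mathbf R$ of traces $2^{-n}$, $n\ge1$, and put $y=\sum_np_n/n$. Let $G_1,G_2$ be partial isometries from the two halves of the identity onto $p_1$. Let $G_3,G_4$ map the two halves of each $p_n$ onto $p_{n+1}$. Using $k$ tensor factors, we obtain a solution of (15) with $\sum_{\mathbf n}\pi_{\mathbf n}=1$.

On a further factor we place five matrix projections with sum $2+\theta$. Their existence is known from [11], and here is a direct construction. Let $b$ be the denominator of $\theta$, index a basis by $j$ modulo $2b$, and let $s_j$ be the fractional part of $j\theta$. On the plane of the basis vectors $j-1$ and $j$, the matrix $\operatorname{diag}(1+s_j,1-s_j)$ is a sum of two projections of rank one. The planes with even $j$ together give two projections, and those with odd $j$ give two more. The fifth is diagonal, with entries $s_j+\theta-s_{j+1}\in\{0,1\}$.

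The remaining unknowns are defined separately over each $\pi_{\mathbf n}$, in one more factor $\mathbf R$. If $g(\mathbf n)=0$ and $n_1/n_2<\theta$, the corresponding machine halts. We then put $z=1$ and use the matrix solution from Lemma 3. In all other cases we set $z$ and the unknowns of (9)–(13) to zero.

Over each $\pi_{\mathbf n}$ the left side of (16) is a scalar that is at most $\lambda$. It is clearly nonnegative if $z=1$ or $n_1/n_2\ge\theta$. In the remaining case $g(\mathbf n)^2\ge1\ge y_1\theta-y_2$, so it is nonnegative as well. A square root now defines the contraction $U$. ∎

## 6. The decision problem

A *Boolean constraint system* has finitely many variables and finitely many sets of variables, called contexts. Each context has a set of admissible 0–1 assignments. A solution assigns projections to the variables so that those in a context commute and the joint spectral projection of each inadmissible assignment is zero. We identify a projection $P$ with the reflection $2P-1$. Such constraints can express commutation, orthogonality, and that a variable is a given Boolean function of commuting variables.

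The next lemma combines the magic square [23], an encoding of conjugation in the spirit of Slofstra [24], and the linear combination of unitaries [25].

**Lemma 5** *There is a Boolean constraint system $\mathcal B$, containing the variables $R_1,\dots,R_5$, with two properties. Every solution of $\mathcal B$ in a von Neumann algebra gives a solution of $\mathcal S$ in that algebra with the same $R_i$. Every solution of $\mathcal S$ by contractions gives, after tensoring with a matrix algebra, a solution of $\mathcal B$ with $R_i\otimes1$ in place of $R_i$.*

Proof. *Reflections.* Introduce a projection $e$ and a reflection $\Phi$. For each unknown $U$ other than the $R_i$, introduce a reflection $\Theta_U$, and substitute

$$e\Theta_U\Phi e+\Phi e\Theta_U\Phi e\Phi$$

for $U$. A solution of the new equations gives a solution of the old ones. Conversely, if $U$ is a contraction, the substitute equals $U\oplus U$ for

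$$e=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\Phi=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\Theta_U=\begin{pmatrix}(1-UU^*)^{1/2}&U\\U^*&-(1-U^*U)^{1/2}\end{pmatrix}.$$

Express all projections by reflections, clear denominators, and admit the constant reflection $-1$ as a letter. Each equation becomes $\sum_jw_j=0$, where the $w_j$ are words in reflections. By doubling and adding pairs $1+(-1)$, we may assume that every equation has $2^l$ terms, with a common $l$.

*Auxiliary matrices.* Add pairs of reflections $(\xi_i,\zeta_i)$, $0\le i\le l$. Require each pair to commute with the other pairs and with all the letters.

We force $\xi_i$ and $\zeta_i$ to anticommute by a $3\times3$ array $(m_{ab})$ of reflections with $m_{12}=\xi_i$ and $m_{21}=\zeta_i$. Each row and each column is a context. Its product is $1$, except that the last column has product $-1$. Computing $m_{33}$ in two ways gives

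$$m_{11}m_{21}m_{12}m_{22}=-m_{11}m_{12}m_{21}m_{22},$$

which is the anticommutation. The array has a solution in $4\times4$ matrices [23], and in the converse direction we use a new tensor factor for each $i$.

*Sums.* Let $\pi_j$ be the $2^l$ joint spectral projections of $\zeta_1,\dots,\zeta_l$, and put $\Pi=\prod_{i=1}^l(1+\xi_i)/2$. For a given equation, the unitary $\Gamma=\sum_j\pi_jw_j$ satisfies

$$\Pi\Gamma\Pi=2^{-l}\,\Pi\sum_jw_j .$$

The pairs generate a unital matrix algebra that commutes with the words. Hence the equation holds exactly when $\Pi$ is orthogonal to $\Gamma\Pi\Gamma^*$.

Now $\Gamma$ is a product of reflections $a\pi_j+1-\pi_j$, where $a$ is a letter. These reflections and $\Pi$ are Boolean functions of commuting variables, so we may add them as variables. We also add variables for the successive conjugates of $\Pi$. It remains to express relations $P'=APA$, where $P,P'$ are projections and $A$ is a reflection.

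*Conjugations.* Require $A$, $P$ and $P'$ to commute with $\xi_0$ and $\zeta_0$, and put $\pi=(1+\zeta_0)/2$. Add variables for $P\pi$, for $P'(1-\pi)$, for their sum $Q$, and for $A\xi_0$. Each is a Boolean function of commuting variables. Since

$$(A\xi_0)\,Q\,(A\xi_0)=APA(1-\pi)+AP'A\,\pi,$$

the variables $Q$ and $A\xi_0$ commute exactly when $P'=APA$. We impose this commutation. ∎

Proof of Theorem 1. Let $\mathcal B$ have $m$ contexts. Each has an admissible assignment, because $\mathcal B$ has a solution. By adding two new unconstrained variables to each context, we ensure that it has at least four.

The classes are the triples $(C,a,j)$, where $C$ is a context, $a$ is an admissible assignment and $j\in\{1,2,3\}$, together with five further classes $x_1,\dots,x_5$. The lists are:

- all single classes;
- the pairs of triples whose assignments disagree on a common variable;
- the pairs consisting of $x_i$ and a triple whose assignment gives $R_i$ the value $0$.

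Put $c=3m+2$. Then $r\ge12m+5\ge2(c+1)$. The uniform prior without observation has error $1-2/r$, so every $e(\theta)$ with $\theta\in[0,1]$ is attainable.

Let $\theta\in(0,\omega]$ be rational. Lemmas 4(a) and 5 give a solution of $\mathcal B$ in $\mathbf R$ with $\sum_iR_i=2+\theta$. Assign to $(C,a,j)$ the joint spectral projection of $a$, and to $x_i$ the projection $R_i$. This is a packing with sum $c+\theta$. Lemma 1 and (3) give $H_f^-(e(\theta))=\tilde H_f^-(e(\theta))$. Since $\mathcal D_f$ is closed, the equality extends to all $\theta\in[0,\omega]$.

Conversely, suppose that equality holds at the error $1-1/(c+\theta)$ for some real $\theta>0$. Lemma 2 gives a packing in a matrix ultraproduct with sum at least $c+\theta$. The operators $1-\sum_aE_{(C,a,j)}$ are projections, and

$$\sum_{C,j}\Big(1-\sum_aE_{(C,a,j)}\Big)\le\sum_iE_{x_i}-2-\theta\le3-\theta.\tag{17}$$

Let $P_{C,a}$ be the supremum of the three projections $E_{(C,a,j)}$. These suprema are still orthogonal whenever their assignments disagree. The projection $1-\sum_aP_{C,a}$ lies below three of the terms on the left of (17). Its norm is therefore less than one, so it is zero.

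Thus $(P_{C,a})_a$ is a partition of the identity for each context $C$. For a variable $v\in C$, put $P_v=\sum_{a:\,a(v)=1}P_{C,a}$. By the orthogonality, this projection does not depend on $C$. We have obtained a solution of $\mathcal B$.

The lists of the third kind give $E_{x_i}\le R_i$. Since the left side of (17) is nonnegative, $\sum_iR_i\ge2+\theta$. Lemmas 5 and 4(b) now give $\theta\le\omega$. Together with (3), this proves both remaining assertions. ∎

## 7. The size of the gap

Proof of Theorem 3. Yuen [26] proved that if a game has entangled value at most $1/2$ and answers of $b$ bits, then its $k$-fold parallel repetition has entangled value $O(b\,k^{-1/4}\log k)$, with an absolute constant. The perfect strategies described in Section 5 survive repetition, by taking tensor products. We may therefore replace $1/2$ there by $\delta$.

Write the distribution of questions as the uniform distribution on pairs $(u_s,v_s)$, $1\le s\le n$, where $n\ge2$ and repetitions are allowed. The classes are the triples $(s,a,b)$ with winning answers $(a,b)$. If there are none, the machine does not halt, and we output a problem in which one list contains all classes.

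Otherwise, for all $s,s'$ with $u_s=u_{s'}$ and every set $I$ of answers, form the list

$$\{(s,a,b):a\in I\}\cup\{(s',a,b):a\notin I\}.$$

Form the corresponding lists for the second player as well. Taking $s=s'$ shows that the classes with a given $s$ form a list.

If the machine halts, the projections $A^{u_s}_aB^{v_s}_b$ form a packing with sum $n$. Lemma 1 and (3) give $H_f^-(1-1/n)=h(1/n)$.

Suppose it does not halt, and take any sequence of observations with $1-e_B\to1/n$. Choose $\sigma$ as in (5). The $n$ matrices $\sigma-\sum_{a,b}\rho_{(s,a,b)}$ are positive semidefinite, and their traces sum to $n\operatorname{tr}\sigma-1\to0$. Hence each tends to zero in trace norm, and $\|n\sigma-\rho\|_1\to0$. Put

$$A_x=\sigma^{-1/2}\rho_x\sigma^{-1/2},\qquad\langle A,A'\rangle=\frac{\operatorname{tr}\sigma^{1/2}A\sigma^{1/2}A'}{\operatorname{tr}\sigma}.$$

The form is nonnegative on pairs of positive operators.

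For each question $u$, fix an $s$ with $u_s=u$ and define $\hat A^u_a=\sum_bA_{(s,a,b)}$. The remainder $\Delta^u=1-\sum_a\hat A^u_a$ is positive and satisfies $\langle\Delta^u,1\rangle\to0$. For every class $x=(s,a,b)$, the list with $I=\{a\}$ gives $A_x\le\hat A^{u_s}_a+\Delta^{u_s}$. Define $\hat B^v_b$ in the same way. Then

$$\langle A_x,A_x\rangle\le\langle\hat A^{u_s}_a,\hat B^{v_s}_b\rangle+o(1).$$

Complete both measurements by adding the remainders to one answer. The form then gives the answer probabilities of an entangled strategy, whose state is the canonical purification of $\sigma/\operatorname{tr}\sigma$ and in which the second player uses the transposed operators. This strategy wins with probability at most $\delta$. Therefore $\sum_x\langle A_x,A_x\rangle\le n\delta+o(1)$.

Replacing $\rho$ by $n\sigma$ changes $K$ on $[0,1]$ uniformly by $o(1)$. Apply (1) in an eigenbasis of $\sigma$, and use $\int_0^\infty(a+s)^{-1}(b+s)^{-1}ds\le(ab)^{-1/2}$ for $a,b>0$. We obtain

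$$\bar p\le\sum_x\operatorname{tr}\big[\rho_x(n\sigma)^{-1/2}\rho_x(n\sigma)^{-1/2}\big]+o(1)=\frac{\operatorname{tr}\sigma}n\sum_x\langle A_x,A_x\rangle+o(1)\le\frac\delta n+o(1).$$

By (3), $\liminf H_f(X|Z)\ge h(\delta/n)$. ∎

## 8. Conclusions

Theorem 2 applies, in one and the same decision problem, to the conditional von Neumann entropy and to the power entropies

$$h(p)=\frac{1-p^{\alpha-1}}{\alpha-1}$$

of every rational order $\alpha\in(0,2]$, $\alpha\ne1$, among them the quadratic entropy. It also applies to Emlen's index, $h(p)=e^{-p}-e^{-1}$, and to every other computable f-entropy. For each of them the average inaccuracy is a computable number when the observation is classical and an uncomputable one when it is quantum. The smooth bound is exact on a whole interval of errors, but no algorithm locates the right end of that interval.

The lists can also be read as label noise. Repeat one-element lists until each class lies in the same number $k$ of labelled lists, and let $Y$ be the label of a uniformly chosen list containing $X$. The best probability of guessing $Y$ from $Z$ is $(1-e_B)/k$. Hence the relation between $H_f(X|Z)$ and the ordinary Bayes error of $Y$ is uncomputable for one fixed classical channel from $X$ to $Y$.

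We have not estimated the number of classes, which depends on a Diophantine polynomial. The theorems make no claim about problems with one-element lists only, or about quantum extensions of the f-entropies other than that of Section 2.
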